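\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbV}{\mathbb V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Cram\'er--Rao Regret Bounds for Multinomial Logistic MDPs}
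\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic Markov Decision Processes (MDPs) with multinomial logistic (MNL) transitions, feature dimension $d$, horizon $H$ and $T$ episodes. \citet{boudart} bound the regret by $\tilde O(dH^2\bar\sigma_T\sqrt T)$, where $\bar\sigma_T^2$ is a normalised variance of the next-state value. We replace variance by a smaller quantity: the Cram\'er--Rao bound for estimating the difference between the values of two policies. For the resulting constant $\bar\gamma_T$, an algorithm with no exploration phase has regret $\tilde O(d\bar\gamma_T\sqrt T)$ plus a term polylogarithmic in $T$. This guarantee implies the variance bound, and it has a form that depends on the environment alone. With random rewards and $N$ reachable states per transition, its leading term decreases as $N^{-1/2}$, whereas the variance bound does not decrease. We prove a lower bound that matches it, up to logarithmic factors and for large $T$, on a family of MDPs built around any prescribed MNL reward process. We also give a polynomial-time additive-bonus algorithm that pays only for the part of the variance that the features explain.
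\end{abstract}

\section{Introduction}

In episodic Reinforcement Learning (RL), a learner plays $T$ episodes of $H$ steps in an MDP with unknown transitions. Its regret is the expected reward that it loses relative to an optimal policy. When the state space is large, useful regret bounds require a model that shares information between states.

\citet{hwang} took the transition kernel to be a softmax of $d$ linear features. They obtained the bound $\tilde O(\kappa dH^2\sqrt T)$, where the inverse curvature $\kappa$ grows with the number of reachable states and can be exponential in the parameter norm $B$. \citet{li} and \citet{cho} moved $\kappa$ to a lower-order term, and \citet{park} proved the lower bound $\Omega(dH^{3/2}\sqrt T)$. The closest work to ours is that of \citet{boudart}. Their Theorem~3 gives
\begin{equation}\label{eq:old}
\Reg_T\le\tilde O\big(BdH^2\bar\sigma_T\sqrt T\big),\qquad
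\bar\sigma_T^2:=\frac1{TH^3}\sum_{t=1}^T\sum_{h=1}^H\Var\big[V^*_{h+1}(s')\mid s_{t,h},\pi_h^*(s_{t,h})\big],
\end{equation}
up to further terms, among them $H^{3/2}\sqrt T$ and an exploration cost of order at least $\kappa^8d^6H$. They give one family of instances on which this rate is attained. They ask for a constant that depends only on the environment, for an algorithm without forced exploration, and for an additive bonus that keeps the problem dependence.

Variance is also the usual measure of difficulty in logistic and MNL bandits \citep{abeille,leeoh}, tabular MDPs \citep{zanette,zamir}, linear MDPs \citep{zhao} and general model classes \citep{wang}. It describes how hard it is to evaluate a policy by averaging its returns. In the MNL model this overstates the difficulty for two reasons. First, fluctuations of the return that are uncorrelated with the features do not make the value sensitive to the unknown parameter. Second, the learner only has to compare policies, so an error shared by all good policies costs nothing. We therefore ask:

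\smallskip
\hspace*{1em}\emph{Which part of the variance does a learner in an MNL mixture MDP have to pay for?}

\paragraph{Main contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{A smaller problem-dependent constant.} Let $g_h^\pi$ be the gradient of the value of a policy $\pi$ in the stage-$h$ parameter. Let $I_h^\pi$ be the Fisher information of one trajectory about this parameter. We build a constant $\bar\gamma_T$ from the quantities
\[
\gamma_h(\pi,\pi')^2=(g_h^\pi-g_h^{\pi'})^\top(I_h^\pi+I_h^{\pi'})^+(g_h^\pi-g_h^{\pi'}).
\]

\item \textbf{A sharper regret bound.} Algorithm~\ref{algo:duel} needs no prior knowledge of these quantities and satisfies (Theorem~\ref{thm:main})
\[
\Reg_T\le\tilde O\big(d\bar\gamma_T\sqrt T+\chi d^2H^2\big),\qquad \chi\le\min\{\kappa,e^{4B}\}.
\]
The same theorem gives a bound that does not refer to the learner's trajectory. Corollary~\ref{cor} recovers \eqref{eq:old}. Proposition~\ref{prop:generic} shows that the gain over \eqref{eq:old} can grow as the square root of the number of reachable states.

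\item \textbf{A matching lower bound around every reward process.} Given any MNL reward process, we construct a family of MDPs in which every policy follows a slightly perturbed copy of it. The minimax regret of this family is determined, up to logarithmic factors, by the Cram\'er--Rao constant of the process, whatever its variance (Theorem~\ref{thm:lower}).

\item \textbf{An additive bonus.} One backward induction per episode suffices to replace the variance at each state--action pair by the part that the features explain (Theorem~\ref{thm:bonus}).
\end{itemize}

Table~\ref{tab} compares the leading terms.

\begin{table}[!ht]
\centering
\begin{tabular}{lll}
\hline
&Reference&Leading term\\
\hline
Upper bound&\citet{hwang}&$\kappa dH^2\sqrt T$\\
&\citet{li}&$BdH^2\sqrt T$\\
&\citet{boudart}&$BdH^2\bar\sigma_T\sqrt T$\\
&\textbf{Theorem~\ref{thm:main}}&$d\bar\gamma_T\sqrt T$\\
\hline
Lower bound&\citet{park}&$dH^{3/2}\sqrt T$, on one family\\
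&\citet{boudart}&$dH^2\bar\sigma_T\sqrt T$, on one family\\
&\textbf{Theorem~\ref{thm:lower}}&$d\bar\gamma_T\sqrt T$, around every reward process\\
\hline
\end{tabular}
\caption{Regret bounds for MNL mixture MDPs, without logarithmic factors.}
\label{tab}
\end{table}

The main step of the analysis is to linearise the value of a whole trajectory at once, with a remainder of at most $H$ times a Kullback--Leibler (KL) divergence (Lemma~\ref{lem:linear}). Bounding each transition separately would lose the cancellations between states and between policies.

Several ingredients come from earlier work. Our constant is an analogue of the alignment constant of linear partial monitoring \citep{kirschner}. Cram\'er--Rao bounds are familiar in policy evaluation \citep{jiang}, and \citet{narang} use policy differences for tabular policy identification. The choice of a leader and a challenger comes from best-arm identification \citep{russo,xu}. The estimator is the online Newton step \citep{hazan}, and confidence sets of this type for logistic feedback go back to \citet{zhang16}.

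\section{Problem Formulation}

\paragraph{Framework}
The state space $\cS$ and the action space $\cA$ are finite. For each stage $h\in[H]:=\{1,\dots,H\}$ and each pair $(s,a)$, the learner knows the reward $r_h(s,a)\in[0,1]$, the set $\cS_{h,s,a}$ of reachable states and the features $\phi(\cdot|s,a)\in\R^d$.

\begin{definition}[MNL mixture MDP]
For $\vartheta\in\R^d$, let $p_{h,s,a}(\vartheta)$ be the distribution on $\cS_{h,s,a}$ with weights proportional to $\exp(\phi(s'|s,a)^\top\vartheta)$. The MNL mixture MDP with parameter $\theta=(\theta_1,\dots,\theta_H)$ has transitions $p_{h,s,a}(\theta_h)$.
\end{definition}

The true parameter is $\theta^*$. We write $V_h^\pi$, $Q_h^\pi$, $V_h^*$ and $Q_h^*$ for its value functions, with $V_{H+1}=0$. In episode $t$ the learner observes a state $s_{t,1}$, which may be chosen adversarially from a set $\cS_1$. It then selects a Markov policy $\pi_t$ and observes a trajectory. The regret is
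\[
\Reg_T:=\sum_{t=1}^T\big(V_1^*(s_{t,1})-V_1^{\pi_t}(s_{t,1})\big).
\]
When the initial state $s$ is clear, $\E^\pi$ denotes expectation over a trajectory of $\pi$ under $\theta^*$. The return is $G:=\sum_hr_h(s_h,a_h)$, and $V^\pi(\theta)$ is its mean under $\pi$ and $\theta$. We set $\gap(\pi):=V_1^*(s)-V_1^\pi(s)$.

\paragraph{Problem-dependent constants $\chi$ and $\bar\gamma_T$}
Let $B$ be a bound on the norms of the $\theta_h^*$. We measure non-linearity by
\[
\chi:=\exp\Big(2B\max_{h,s,a}\ \max_{s',s''\in\cS_{h,s,a}}\|\phi(s'|s,a)-\phi(s''|s,a)\|_2\Big).
\]
The constant $\kappa$ of \citet{boudart} is such that any product of two entries of $p_{h,s,a}(\vartheta)$, possibly equal, is at least $1/\kappa$ when $\|\vartheta\|_2\le B$. For some such $\vartheta$, two entries have ratio $\sqrt\chi$, so one of them is at most $\chi^{-1/2}$. Hence $\chi\le\kappa$. Unlike $\kappa$, the constant $\chi$ does not grow with the number of reachable states.

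The score of the transition at stage $h$ is
\[
\psi_h:=\phi(s_{h+1}|s_h,a_h)-\E\big[\phi(s_{h+1}|s_h,a_h)\mid s_h,a_h\big].
\]
The value gradient and the Fisher information of a policy are
\[
g_h^\pi:=\nabla_{\theta_h}V^\pi(\theta^*)=\E^\pi[G\psi_h],\qquad I_h^\pi:=\E^\pi[\psi_h\psi_h^\top].
\]

\begin{definition}[Cram\'er--Rao constants]
For an initial state $s$ and deterministic policies $\pi,\pi'$, let
\[
\gamma_h(\pi,\pi'):=\big\|g_h^\pi-g_h^{\pi'}\big\|_{(I_h^\pi+I_h^{\pi'})^+},
\]
where $A^+$ is the pseudo-inverse of $A$ and $\|x\|_A^2=x^\top Ax$. For a distribution $\mu$ on triples $(s,\pi,\pi')$, let $\gamma[\mu]:=\sum_h(\E_\mu\gamma_h(\pi,\pi')^2)^{1/2}$. Finally, let $\gamma(\varepsilon)$ be the maximum of $\gamma[\mu]$ over all $\mu$ supported on triples with $s\in\cS_1$, $\gap(\pi)\le\varepsilon$ and $\gap(\pi')\le\varepsilon$.
\end{definition}

The function $\gamma(\cdot)$ depends only on the MDP. Our algorithm compares two policies $\hat\pi_t$ and $\tilde\pi_t$ in episode $t$. With $\gamma_{t,h}:=\gamma_h(\hat\pi_t,\tilde\pi_t)$ at the state $s_{t,1}$, we set
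\[
\bar\gamma_T:=\sum_{h=1}^H\Big(\frac1T\sum_{t=1}^T\gamma_{t,h}^2\Big)^{1/2}.
\]
This constant is not normalised, so it should be compared with $H^2\bar\sigma_T$.

The sum $\sum_h\gamma_h(\pi,\pi')^2$ is the Cram\'er--Rao bound on the variance of an unbiased estimator of $V^\pi-V^{\pi'}$ from one trajectory of each policy. The difference of the two returns is one such estimator, so (Lemma~\ref{lem:cr})
\begin{equation}\label{eq:var}
\sum_h\gamma_h(\pi,\pi')^2\le\Var^\pi[G]+\Var^{\pi'}[G].
\end{equation}
The left side is much smaller when the features explain little of the return, when the sensitivities of different states cancel, or when the two policies rarely disagree.

\paragraph{Assumptions}
We assume that $\|\phi(s'|s,a)\|_2\le1$, so that $\chi\le e^{4B}$. We also assume that every $\theta_h^*$ lies in $\Theta:=\{\vartheta:\|\vartheta\|_2\le B\}$, for a known $B\ge1$. No lower bound on feature norms or action gaps is needed.

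\paragraph{Additional Notations}
We write $\Sigma_{h,s,a}(\vartheta)$ for the covariance matrix of $\phi(\cdot|s,a)$ under $p_{h,s,a}(\vartheta)$. We omit $\vartheta$ from both symbols when it equals $\theta_h^*$. Let $\Delta_h(s,a):=V_h^*(s)-Q_h^*(s,a)$ and $\bbV_h(s,a):=\Var_{p_{h,s,a}}[V^*_{h+1}]$. The expectation $\E_t$ is conditional on the first $t-1$ episodes and on $s_{t,1}$; it averages over the learner's randomisation in episode $t$. The symbol $\lesssim$ hides universal constants. In our results, $\tilde O$ hides powers of $\log(HT/\delta)$.

\section{Algorithm and Regret Analysis}

The algorithm has a single phase. It maintains one confidence ellipsoid per stage and uses these ellipsoids to choose two policies per episode.

\subsection{Estimation Routine}

Fix $\delta\in(0,1)$ and set
\[
\alpha:=\frac1{1+2\log\chi},\qquad\beta^2:=1+d\log(1+T)+8\log\frac{2H}\delta,\qquad D:=\frac{2\beta^2}\alpha.
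\]
Start from $\hat\theta_{1,h}=0$ and $\Lambda_{1,h}=B^{-2}\mathrm{Id}$. Let $\ell_{t,h}$ be the negative log-likelihood of the transition observed at stage $h$ of episode $t$. With $z_{t,h}:=\alpha\nabla\ell_{t,h}(\hat\theta_{t,h})$, the update is
\begin{equation}\label{eq:ons}
\Lambda_{t+1,h}=\Lambda_{t,h}+z_{t,h}z_{t,h}^\top,\qquad
\hat\theta_{t+1,h}=\argmin_{\vartheta\in\Theta}\big\|\vartheta-\hat\theta_{t,h}+\Lambda_{t+1,h}^{-1}z_{t,h}\big\|_{\Lambda_{t+1,h}}.
\end{equation}
Define the confidence set and the uncertainty levels
\begin{gather*}
\cC_t:=\{\theta\in\Theta^H:\|\theta_h-\hat\theta_{t,h}\|_{\Lambda_{t,h}}\le\beta\text{ for all }h\},\\
\omega_{t,h}(s,a):=\beta^2\tr(\Lambda_{t,h}^{-1}\Sigma_{h,s,a}),\qquad L_{t,h}:=\E_t[\omega_{t,h}(s_{t,h},a_{t,h})].
\end{gather*}
The last two quantities are used only in the analysis. The next lemma is proved in Appendix~\ref{app:conf}.

\begin{lmm}\label{lem:conf}
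For any rule that selects the policies, the following holds with probability at least $1-\delta$: $\theta^*\in\cC_t$ for all $t\le T$, and $\sum_{t=1}^TL_{t,h}\le D^2$ for all $h$.
\end{lmm}

\subsection{Learning Phase}

The leader $\hat\pi_t$ is optimal for the current estimate. The challenger $\tilde\pi_t$ is the policy that could beat the leader by the largest margin. Both values in this margin are computed under the same parameter, so their common errors cancel.

\begin{algorithm}[!ht]
\caption{\textsc{CR-Duel}}\label{algo:duel}
\For{each episode $t=1,\dots,T$}{
Observe $s_{t,1}$ and compute a deterministic $\hat\pi_t\in\argmax_\pi V^\pi(\hat\theta_t)$\;
Compute $(\tilde\theta_t,\tilde\pi_t)\in\argmax\{V^\pi(\theta)-V^{\hat\pi_t}(\theta):\theta\in\cC_t,\ \pi\text{ deterministic}\}$\;
Play $\pi_t=\hat\pi_t$ or $\pi_t=\tilde\pi_t$, with probability $1/2$ each\;
Update every stage by \eqref{eq:ons}\;
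}
\end{algorithm}

The planning rule of \citet{boudart} chooses a separate optimistic parameter at each state--action pair. Appendix~\ref{app:examples} shows that it can incur regret $\Omega(\sqrt T)$ even when $\gamma(\cdot)\equiv0$. The improvement below therefore requires a change of algorithm.

\subsection{Regret Analysis}

The proof of the main theorem is in Appendix~\ref{app:main}.

\begin{thm}[Regret Bound]\label{thm:main}
With probability at least $1-\delta$, Algorithm~\ref{algo:duel} satisfies both
\begin{align}
\Reg_T&\le5D\bar\gamma_T\sqrt T+5\chi H^2D^2,\label{eq:main1}\\
\Reg_T&\le\lceil\log_2(2T)\rceil\,\sup_{\varepsilon>0}\min\Big\{\varepsilon T,\ \frac{50D^2\gamma(\varepsilon)^2}{\varepsilon}\Big\}+11\chi H^2D^2.\label{eq:main2}
\end{align}
In particular, $\Reg_T\le\tilde O(d\bar\gamma_T\sqrt T+\chi d^2H^2)$.
\end{thm}

The right side of \eqref{eq:main2} is deterministic and involves no trajectory of the learner. Any unbiased estimator of a value difference bounds the constants $\gamma_h$, and hence the regret. Two simple estimators give the following corollary (Appendix~\ref{app:cor}).

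\begin{cor}\label{cor}
With probability at least $1-2\delta$, Algorithm~\ref{algo:duel} has the following guarantees.
\begin{enumerate}[label=(\roman*),nosep]
\item Let $\nu\ge0$ satisfy $\bbV_h(s,a)\le\bbV_h(s,\pi_h^*(s))+\nu\Delta_h(s,a)$ for all $h,s,a$. Then
\[
\Reg_T\lesssim DH^2\bar\sigma_T\sqrt T+(\chi H+\nu)HD^2.
\]
\item In every MDP, $\bar\gamma_T\le H^{3/2}$.
\item If at every $(h,s)$ all actions but one have $\Delta_h(s,a)\ge\Delta>0$, then $\Reg_T\lesssim D^2H^3/\Delta+\chi H^2D^2$.
\end{enumerate}
\end{cor}

\citet[Appendix~B.2]{boudart} let $\pi^*$ break ties in favour of the largest variance. With this choice, their constant $\nu_{\max}$, which enters their lower-order terms, is a valid $\nu$. Part (i) therefore recovers \eqref{eq:old}, with $\bar\sigma_T$ evaluated along the trajectory of Algorithm~\ref{algo:duel}. It has neither the additive $H^{3/2}\sqrt T$ term nor the exploration cost. Part (ii) matches the lower bound of \citet{park}. The leading term in (iii) is the one obtained for linear MDPs by \citet{zhang26}.

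We next show that the Cram\'er--Rao constants are necessary. A \emph{reward process} is an MNL mixture MDP with one action and a fixed initial state. Its constant is $\gamma^0:=\sum_h\|g_h\|_{I_h^+}$. The proof of the next theorem is in Appendix~\ref{app:lower}.

\begin{thm}[Lower Bound]\label{thm:lower}
In both parts, $T$ is large enough. The threshold and the constants in $O(\cdot)$ depend only on the given MDP and on $d$.
\begin{enumerate}[label=(\alph*)]
\item Let $\cM_0$ be any reward process with dimension $d_0$, horizon $H$, norm bound $B$ and $\gamma^0>0$. Let $d\ge2d_0$. There is a finite family $\mathfrak F_T$ of MNL mixture MDPs with dimension $d$, horizon $H+1$ and norm bound $2B$, differing only in their parameters, with the following properties.
\begin{itemize}[nosep]
\item After its first action, the learner follows a copy of $\cM_0$ whose parameter is moved by $O(T^{-1/2})$.
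\item Every member has $\gamma(\varepsilon)\le2\gamma^0$ for all $\varepsilon$, and hence $\bar\gamma_T\le2\gamma^0$.
\item Every algorithm has $\E[\Reg_T]\ge d\gamma^0\sqrt T/20$ on some member.
\end{itemize}
\item Consider any MNL mixture MDP with a fixed initial state and $\max_h\|\theta_h^*\|_2<B$. Suppose that it has exactly two optimal deterministic policies $\pi,\pi'$, where policies with the same trajectory law are identified. For every algorithm, some parameter within $O(T^{-1/2})$ of $\theta^*$ gives
\[
\E[\Reg_T]\ge\frac1{20}\Big(T\sum_h\gamma_h(\pi,\pi')^2\Big)^{1/2}.
\]
\end{enumerate}
\end{thm}

By part (a) and Theorem~\ref{thm:main} with $\delta=1/T$, the minimax regret over $\mathfrak F_T$ is $\tilde\Theta(d\gamma^0\sqrt T)$ for every $\cM_0$. The variance of $\cM_0$ does not enter this rate. Part (b) lacks the factor $d$ and combines the stages in $\ell_2$, but it leaves the states, actions, features and rewards unchanged.

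\paragraph{An additive bonus.}
The challenger step is non-concave and couples all stages, and we do not claim that it can be solved in polynomial time. Part of the gain is available at the cost of value iteration. Define the \emph{explained variance}
\[
w_h(s,a):=\big\|\Cov_{p_{h,s,a}}(\phi,V^*_{h+1})\big\|^2_{\Sigma_{h,s,a}^+}\le\bbV_h(s,a).
\]
It is the variance of the best affine approximation of $V^*_{h+1}(s')$ by $\phi(s'|s,a)$. Write $\hat p:=p_{h,s,a}(\hat\theta_{t,h})$ and $\bar\omega_{t,h}(s,a):=\sqrt\chi\,\beta^2\tr(\Lambda_{t,h}^{-1}\Sigma_{h,s,a}(0))$. Starting from $\tilde V_{t,H+1}=0$, compute
\begin{equation}\label{eq:bonus}
\begin{aligned}
b_{t,h}(s,a)&:=\beta\big\|\Cov_{\hat p}(\phi,\tilde V_{t,h+1})\big\|_{\Lambda_{t,h}^{-1}}+\tfrac H2\,\bar\omega_{t,h}(s,a),\\
\tilde Q_{t,h}(s,a)&:=r_h(s,a)+\min\big\{H-h,\ \E_{\hat p}[\tilde V_{t,h+1}]+b_{t,h}(s,a)\big\},
\end{aligned}
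\end{equation}
and $\tilde V_{t,h}(s):=\max_a\tilde Q_{t,h}(s,a)$.

\begin{thm}\label{thm:bonus}
With probability at least $1-\delta$, the learner that acts greedily for \eqref{eq:bonus} and updates by \eqref{eq:ons} satisfies
\[
\Reg_T\le4D\sum_{h=1}^H\Big(\sum_{t=1}^T\E_t[w_h(s_{t,h},a_{t,h})]\Big)^{1/2}+14\chi H^2D^2.
\]
With probability at least $1-2\delta$, it also satisfies the bound of Corollary~\ref{cor}(i).
\end{thm}

The proof is in Appendix~\ref{app:bonus}.

\paragraph{MDPs with many reachable states.}
The MNL model is meant for problems with far more next states than features. A typical reward vector is then almost orthogonal to the features. The following proposition, proved in Appendix~\ref{app:examples}, makes this precise for arbitrary dynamics.

\begin{prop}\label{prop:generic}
Fix $H\ge2$, any features, any $\theta^*\in\Theta^H$ and any reachable sets of size at least $N$. Let $r_h(s,a)=\rho_h(s)$, where the $\rho_h(s)$ are independent uniform bits drawn before the game. Set
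\[
\xi^2:=\frac{\sqrt\chi}N\log\frac{2(d+1)H|\cS||\cA|}\delta,
\]
and assume that $H\xi\le1/8$. With probability at least $1-\delta$ over the rewards,
\[
\sup_\varepsilon\gamma(\varepsilon)\le2H(\sqrt d+H)\xi,\qquad\max_{h,s,a}w_h(s,a)\le(\sqrt d+H)^2\xi^2,\qquad\min_{h<H,\,s,a}\bbV_h(s,a)\ge\frac19.
\]
\end{prop}

On these MDPs both of our algorithms have leading term $\tilde O(dH(\sqrt d+H)\xi\sqrt T)$, which decreases as $N^{-1/2}$ up to a logarithm. In contrast, $H^2\bar\sigma_T\ge H/5$ along every trajectory, so the rate in \eqref{eq:old} is at least $dH\sqrt T/5$. Evaluating the variance along the optimal policy would not close this gap.

\section{Conclusion}

The regret in an MNL mixture MDP can be bounded by the Cram\'er--Rao cost of comparing near-optimal policies. This bound implies the earlier variance bound and can be arbitrarily smaller.

Three limitations remain. Our polynomial-time algorithm exploits only the explained variance at each state--action pair, and we do not know whether the full constant can be attained efficiently. The lower bounds require large $T$, and the one with the factor $d$ enlarges the action set and the dimension, so we do not claim optimality on every individual MDP. Finally, we have not optimised the dependence of the lower-order term on $\chi$.

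\newpage
\appendix
\begin{center}\huge APPENDIX\end{center}

\begin{itemize}[nosep,leftmargin=*]
\item[-] Appendix~\ref{app:not}: Notations
\item[-] Appendix~\ref{app:alg}: Analysis of the Algorithms
\item[-] Appendix~\ref{app:lower}: Proof of Theorem~\ref{thm:lower}
\item[-] Appendix~\ref{app:examples}: Separations from Variance Bounds
\item[-] Appendix~\ref{app:aux}: Auxiliary Result
\end{itemize}

\section{Notations}\label{app:not}

Let $g^\pi\in\R^{dH}$ stack the vectors $g_h^\pi$. Let $I^\pi$ be block diagonal with blocks $I_h^\pi=\E^\pi[\Sigma_{h,s_h,a_h}]$. For $x\in\R^{dH}$, put $S_x:=\sum_hx_h^\top\psi_h$. We use the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item The $\psi_h$ are martingale differences, so $\E^\pi[S_x]=0$ and $\E^\pi[S_x^2]=\|x\|_{I^\pi}^2$. Let $Y$ be a function of the trajectory. The derivative of its mean at $\theta^*$ in direction $x$ is $\E^\pi[YS_x]$.
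\item If $(I_h^\pi+I_h^{\pi'})y=0$, then $y^\top\psi_h=0$ almost surely under both policies. Hence $g_h^\pi-g_h^{\pi'}$ lies in the range of $I_h^\pi+I_h^{\pi'}$. It follows that $\gamma_h(\pi,\pi')$ is the least $c\ge0$ such that $|(g_h^\pi-g_h^{\pi'})^\top y|\le c\|y\|_{I_h^\pi+I_h^{\pi'}}$ for all $y$. The same holds for one policy, with $\gamma_h(\pi):=\|g_h^\pi\|_{(I_h^\pi)^+}$. By Cauchy--Schwarz,
\[
\gamma_h(\pi,\pi')^2\le\gamma_h(\pi)^2+\gamma_h(\pi')^2.
\]
\item If $p\le cq$ pointwise, then $\Var_p\le c\Var_q$, because $\Var_p[f]=\min_m\E_p(f-m)^2$. For $\vartheta\in\Theta$, the ratios $p_{h,s,a}(\vartheta)/p_{h,s,a}(0)$ lie in $[\chi^{-1/2},\chi^{1/2}]$. Therefore
\[
\Sigma_{h,s,a}(\vartheta)\preceq\sqrt\chi\,\Sigma_{h,s,a}(0)\preceq\chi\,\Sigma_{h,s,a}.
\]
\item For $A\succeq0$ and $\Lambda\succ0$, we have $\|y\|_A^2\le\|y\|_\Lambda^2\tr(\Lambda^{-1}A)$.
\item For non-negative numbers, $R\le a\sqrt R+Z$ implies $R\le a^2+2Z$.
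\end{enumerate}

\section{Analysis of the Algorithms}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

Fix $h$ and drop it from the notation. Put $b:=\log\chi$, $e_t:=\hat\theta_t-\theta^*$, $X_t:=e_t^\top z_t$ and $y_t:=\|z_t\|^2_{\Lambda_t^{-1}}$. Let $p$ and $\hat p$ be the true and estimated kernels at the pair visited in episode $t$, and let $s'$ be the next state. Then $z_t=\alpha(\E_{\hat p}[\phi]-\phi(s'))$.

\medskip\noindent\textbf{Step 1: A deterministic recursion.}
By the definition of $\chi$, $B\|z_t\|_2\le\alpha b/2\le1$. Thus $y_t\le1$ and $B^2\Lambda_{T+1}\preceq(1+T)\mathrm{Id}$. The matrix determinant lemma gives
\begin{equation}\label{eq:det}
\sum_{t=1}^T\log(1+y_t)=\log\frac{\det\Lambda_{T+1}}{\det\Lambda_1}\le d\log(1+T).
\end{equation}
The projection in \eqref{eq:ons} does not increase the distance to $\theta^*$. Moreover, $\|z_t\|^2_{\Lambda_{t+1}^{-1}}=y_t/(1+y_t)\le\log(1+y_t)$. Expanding the square yields
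\begin{equation}\label{eq:rec}
\|e_{t+1}\|^2_{\Lambda_{t+1}}\le\|e_t\|^2_{\Lambda_t}+X_t^2-2X_t+\log(1+y_t).
\end{equation}

\medskip\noindent\textbf{Step 2: Validity of the confidence set.}
Condition on everything that precedes $s'$. The function $u:=\phi^\top e_t$ has range of length at most $b$, and $X_t=\alpha(\E_{\hat p}[u]-u(s'))$. Hence $|X_t|\le1/2$. For $v\in[0,1]$, the tilted law $p_v\propto pe^{vu}$ satisfies $p_v\ge e^{-vb}p$, and $p_1=\hat p$. By (F3),
\[
b\ge J:=\E_{\hat p}[u]-\E_p[u]=\int_0^1\Var_{p_v}[u]\,dv\ge\Var_p[u]\int_0^1e^{-vb}\,dv\ge\frac{\Var_p[u]}{1+b}.
\]
Consequently
\[
\E[X_t^2]=\alpha^2(\Var_p[u]+J^2)\le\alpha^2(1+2b)J=\E[X_t].
\]
The variable $Y_t:=X_t^2-2X_t$ thus satisfies $\E[Y_t]\le-\E[X_t^2]$ and $|Y_t|\le\frac52|X_t|$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E[e^{Y_t/8}]\le1-\Big(\frac18-\frac{25}{256}\Big)\E[X_t^2]\le1.
\]
By Ville's inequality, all partial sums of the $Y_t$ are at most $8\log(2H/\delta)$, except with probability $\delta/(2H)$. Sum \eqref{eq:rec}, and use \eqref{eq:det} and $\|e_1\|_{\Lambda_1}\le1$. This gives $\|e_t\|^2_{\Lambda_t}\le\beta^2$ for all $t\le T$.

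\medskip\noindent\textbf{Step 3: Total uncertainty.}
A second moment matrix dominates the covariance matrix, so $\E_t[y_t]\ge\alpha^2L_t/\beta^2$. By \eqref{eq:det} and $y_t\le1$, we have $\sum_ty_t\le2d\log(1+T)$. Lemma~\ref{lem:aux} gives, except with probability $\delta/(2H)$,
\[
\sum_t\E_t[y_t]\le4d\log(1+T)+2\log(2H/\delta)\le4\beta^2.
\]
Hence $\sum_tL_t\le4\beta^4/\alpha^2=D^2$. A union bound over the two events and the $H$ stages completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lmm}[Linearisation of the value]\label{lem:linear}
For every initial state, policy $\pi$ and $\theta\in\Theta^H$, with $x:=\theta-\theta^*$,
\[
\big|V^\pi(\theta)-V^\pi(\theta^*)-x^\top g^\pi\big|\le\frac{\chi H}2\|x\|^2_{I^\pi}.
\]
\end{lmm}

\begin{proof}
Let $k_h:=\log\E[\exp(x_h^\top\psi_h)\mid s_h,a_h]\ge0$ and $K:=\sum_hk_h$. The log-likelihood ratio of the stage-$h$ transition under $\theta$ against $\theta^*$ is $x_h^\top\psi_h-k_h$. For the whole trajectory it is therefore $f:=S_x-K$. The two laws have the same support, so
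\[
V^\pi(\theta)-V^\pi(\theta^*)-x^\top g^\pi=\E^\pi[G(e^f-1-S_x)]=\E^\pi[G(e^f-1-f)]-\E^\pi[GK].
\]
The variables $e^f-1-f$ and $K$ are non-negative. They have the same mean, the KL divergence $\E^\pi[K]$, because $\E^\pi[e^f]=1$ and $\E^\pi[S_x]=0$. Since $G\in[0,H]$, both expectations on the right lie in $[0,H\E^\pi[K]]$. Their difference is thus at most $H\E^\pi[K]$ in absolute value.

Finally, Taylor's formula gives $k_h=\frac12x_h^\top\Sigma_{h,s_h,a_h}(\vartheta)x_h$ for some $\vartheta$ between $\theta_h^*$ and $\theta_h$. By (F3), $\E^\pi[K]\le\frac\chi2\|x\|^2_{I^\pi}$.
\end{proof}

We prove the theorem on the event of Lemma~\ref{lem:conf}. Let
\[
\varepsilon_t:=\max\{\gap(\hat\pi_t),\gap(\tilde\pi_t)\},\qquad R:=\sum_{t=1}^T\varepsilon_t.
\]
Whatever the coin tosses, $\Reg_T\le R$. We establish \eqref{eq:main1} and \eqref{eq:main2} for $R$.

\medskip\noindent\textbf{Step 1: Regret decomposition.}
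Fix $t$ and let $F(\theta):=V^{\tilde\pi_t}(\theta)-V^{\hat\pi_t}(\theta)$. The pair $(\theta^*,\pi^*)$ is feasible in the challenger step, so $\gap(\hat\pi_t)\le F(\tilde\theta_t)$. The choice of the leader gives $F(\hat\theta_t)\le0$. Hence
\[
\gap(\hat\pi_t)\le F(\tilde\theta_t)-F(\hat\theta_t),\qquad
\gap(\tilde\pi_t)=\gap(\hat\pi_t)-F(\theta^*)\le F(\tilde\theta_t)-F(\theta^*).
\]
It follows that $\varepsilon_t\le|F(\tilde\theta_t)-F(\theta^*)|+|F(\hat\theta_t)-F(\theta^*)|$.

\medskip\noindent\textbf{Step 2: The regret of one episode.}
Let $\bar I_h:=I_h^{\hat\pi_t}+I_h^{\tilde\pi_t}$. Each policy is played with probability $1/2$, so $L_{t,h}=\frac12\beta^2\tr(\Lambda_{t,h}^{-1}\bar I_h)$. Suppose that $\theta=\theta^*+x\in\Theta^H$ and $\|x_h\|_{\Lambda_{t,h}}\le c\beta$ for all $h$. Then $\|x_h\|^2_{\bar I_h}\le2c^2L_{t,h}$ by (F4). Apply Lemma~\ref{lem:linear} to both policies and use (F2):
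\[
|F(\theta)-F(\theta^*)|\le\sqrt2\,c\sum_h\gamma_{t,h}\sqrt{L_{t,h}}+c^2\chi H\sum_hL_{t,h}.
\]
We may take $c=2$ for $\tilde\theta_t$ and $c=1$ for $\hat\theta_t$. Since $3\sqrt2\le5$,
\begin{equation}\label{eq:episode}
\varepsilon_t\le5\sum_h\gamma_{t,h}\sqrt{L_{t,h}}+Z_t,\qquad Z_t:=5\chi H\sum_hL_{t,h}.
\end{equation}

\medskip\noindent\textbf{Step 3: Proof of \eqref{eq:main1}.}
Lemma~\ref{lem:conf} gives $\sum_tZ_t\le5\chi H^2D^2$. By Cauchy--Schwarz it also gives $\sum_t\gamma_{t,h}\sqrt{L_{t,h}}\le D(\sum_t\gamma_{t,h}^2)^{1/2}$. Summing \eqref{eq:episode} proves \eqref{eq:main1}.

If $\chi\le T$, then $D=\tilde O(d)$. If $\chi>T$, then $\Reg_T\le HT\le\chi H$. The last assertion of the theorem follows in both cases.

\medskip\noindent\textbf{Step 4: Proof of \eqref{eq:main2}.}
Take $\varepsilon=H2^{-j}$ with $0\le j<\lceil\log_2(2T)\rceil$. Let $\mathcal T_j:=\{t:\varepsilon/2<\varepsilon_t\le\varepsilon\}$ and $R_j:=\sum_{t\in\mathcal T_j}\varepsilon_t$. Then $R_j\le\varepsilon T$ and $|\mathcal T_j|\le2R_j/\varepsilon$. If $\mathcal T_j$ is non-empty, the empirical distribution of $(s_{t,1},\hat\pi_t,\tilde\pi_t)$ over $\mathcal T_j$ is admissible in the definition of $\gamma(\varepsilon)$. Summing \eqref{eq:episode} over $\mathcal T_j$ therefore gives
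\[
R_j\le5D\gamma(\varepsilon)\sqrt{2R_j/\varepsilon}+\sum_{t\in\mathcal T_j}Z_t.
\]
By (F5),
\[
R_j\le\min\Big\{\varepsilon T,\frac{50D^2\gamma(\varepsilon)^2}\varepsilon\Big\}+2\sum_{t\in\mathcal T_j}Z_t.
\]
The remaining episodes have $\varepsilon_t\le H/T$ and contribute at most $H\le\chi H^2D^2$. Summing over $j$ proves \eqref{eq:main2}.\qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

We use the Cram\'er--Rao inequality in the following form.

\begin{lmm}\label{lem:cr}
Let $Y,Y'$ be functions of a trajectory. Suppose that, for every $\theta$, the mean of $Y$ under $\pi$ minus the mean of $Y'$ under $\pi'$ equals $V^\pi(\theta)-V^{\pi'}(\theta)$. Then $\sum_h\gamma_h(\pi,\pi')^2\le\Var^\pi[Y]+\Var^{\pi'}[Y']$.
\end{lmm}

\begin{proof}
Differentiate the identity at $\theta^*$. By (F1) and Cauchy--Schwarz,
\[
x^\top(g^\pi-g^{\pi'})=\Cov^\pi(Y,S_x)-\Cov^{\pi'}(Y',S_x)\le\big(\Var^\pi[Y]+\Var^{\pi'}[Y']\big)^{1/2}\|x\|_{I^\pi+I^{\pi'}}.
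\]
Take $x=(I^\pi+I^{\pi'})^+(g^\pi-g^{\pi'})$.
\end{proof}

The choice $Y=Y'=G$ proves \eqref{eq:var}. By Cauchy--Schwarz, $T\bar\gamma_T^2\le H\sum_{t,h}\gamma_{t,h}^2$. Part (ii) follows because $\Var[G]\le H^2/4$. The proof of Theorem~\ref{thm:main} also gives
\begin{equation}\label{eq:R}
R\le5D\Big(H\sum_{t,h}\gamma_{t,h}^2\Big)^{1/2}+5\chi H^2D^2.
\end{equation}

\medskip\noindent\textbf{Part (i).}
Write $\Delta_h=\Delta_h(s_h,a_h)$ and $M_h:=V^*_{h+1}(s_{h+1})-\E[V^*_{h+1}(s_{h+1})\mid s_h,a_h]$. The Bellman equations give
\[
G=V_1^*(s_1)+\sum_hM_h-\sum_h\Delta_h.
\]
In particular, $\gap(\pi)=\E^\pi\sum_h\Delta_h$. Likewise, the conditional mean of $\sum_{k\ge h}\Delta_k$ given the trajectory up to $a_h$ is $V_h^*(s_h)-Q_h^\pi(s_h,a_h)\le H$. Thus
\[
\E^\pi\Big(\sum_h\Delta_h\Big)^2\le2\,\E^\pi\sum_h\Delta_h\sum_{k\ge h}\Delta_k\le2H\gap(\pi).
\]
The $M_h$ are martingale differences with conditional variances $\bbV_h(s_h,a_h)$. By the definition of $\nu$,
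\[
\Var^\pi[G]\le2\,\E^\pi\sum_h\bbV_h(s_h,\pi_h^*(s_h))+(2\nu+4H)\gap(\pi).
\]
Let $U_t:=\sum_h\bbV_h(s_{t,h},\pi_h^*(s_{t,h}))\in[0,H^3/4]$. By \eqref{eq:var}, $\sum_h\gamma_{t,h}^2\le4\E_t[U_t]+(4\nu+8H)\varepsilon_t$. Lemma~\ref{lem:aux} gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:sigma}
\sum_t\E_t[U_t]\le2H^3T\bar\sigma_T^2+\tfrac12H^3\log(1/\delta).
\end{equation}
Substitute these bounds into \eqref{eq:R}. Fact (F5) and $\log(1/\delta)\le D^2$ then give (i).

\medskip\noindent\textbf{Part (iii).}
We stop at the first disagreement, in the spirit of \citet{dann}. Let $\mathcal D$ be the event that $\hat\pi_{t,h}(s_h)\ne\tilde\pi_{t,h}(s_h)$ for some $h$. Under every $\theta$, the two policies give the same probability to each trajectory outside $\mathcal D$. Hence Lemma~\ref{lem:cr} applies with $Y=Y'=G\mathbf 1_{\mathcal D}$.

The stage and state of the first disagreement have the same law under both policies. At that state at least one of the two actions has gap $\Delta$ or more. So $\Delta\,\bbP(\mathcal D)\le\gap(\hat\pi_t)+\gap(\tilde\pi_t)\le2\varepsilon_t$, and
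\[
\sum_h\gamma_{t,h}^2\le2H^2\bbP(\mathcal D)\le4H^2\varepsilon_t/\Delta.
\]
By \eqref{eq:R} and (F5), $R\le100D^2H^3/\Delta+10\chi H^2D^2$.\qed

\subsection{Proof of Theorem~\ref{thm:bonus}}\label{app:bonus}

Work on the event of Lemma~\ref{lem:conf}. Fix $t$ and drop it from the notation. Define
\[
E_h(s,a):=\tilde Q_h(s,a)-r_h(s,a)-\E_{p_{h,s,a}}[\tilde V_{h+1}],\qquad W_h:=\tilde V_h-V_h^*.
\]
By induction, $\tilde V_{h+1}$ takes values in $[0,H-h]$.

\medskip\noindent\textbf{Step 1: Optimism.}
Fix $(h,s,a)$ and let $f(\vartheta)$ be the mean of $\tilde V_{h+1}$ under $p_{h,s,a}(\vartheta)$. With $\bar\phi$ the centred feature under this law,
\[
\nabla f=\Cov(\phi,\tilde V_{h+1}),\qquad\nabla^2f=\E\big[(\tilde V_{h+1}-f)\bar\phi\bar\phi^\top\big].
\]
Let $\vartheta\in\Theta$ and $\|x\|_{\Lambda_h},\|y\|_{\Lambda_h}\le\beta$. Cauchy--Schwarz, (F3) and (F4) give $|x^\top\nabla^2f(\vartheta)y|\le H\bar\omega_h$. Taylor's formula between $\hat\theta_h$ and $\theta_h^*$ now yields
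\[
|f(\theta_h^*)-f(\hat\theta_h)|\le b_h,\qquad\beta\|\nabla f(\hat\theta_h)-\nabla f(\theta_h^*)\|_{\Lambda_h^{-1}}\le H\bar\omega_h.
\]
The first inequality gives $0\le E_h\le2b_h$. Backward induction then gives $0\le W_h\le H$.

\medskip\noindent\textbf{Step 2: The size of the bonus.}
Write $p=p_{h,s,a}$ and split $\tilde V_{h+1}=V^*_{h+1}+W_{h+1}$. For every $x$,
\[
|x^\top\nabla f(\theta_h^*)|\le\|x\|_{\Sigma_{h,s,a}}\Big(\sqrt{w_h}+\sqrt{\Var_p[W_{h+1}]}\Big).
\]
Maximise over $\|x\|_{\Lambda_h}\le\beta$ using (F4). With Step~1 and $\bar\omega_h\le\chi\omega_h$, this gives
\begin{equation}\label{eq:surplus}
E_h\le2\sqrt{\omega_hw_h}+2\sqrt{\omega_h\Var_p[W_{h+1}]}+3\chi H\omega_h.
\end{equation}

\medskip\noindent\textbf{Step 3: Summing along the episode.}
This step is a total-variance argument as in \citet{azar}. Let $\pi$ be the greedy policy and put
\[
S:=\E^\pi\sum_hE_h(s_h,a_h)=\tilde V_1(s_1)-V_1^\pi(s_1)\ge\gap(\pi).
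\]
Along its trajectory, $W_h(s_h)\le E_h+\E_p[W_{h+1}]$. Shifting the index in the sum of second moments gives
\[
\E^\pi\sum_h\Var_p[W_{h+1}]\le\E^\pi\sum_h\big(W_h(s_h)^2-\E_p[W_{h+1}]^2\big)\le2HS.
\]
Let $L:=\sum_hL_h$. By \eqref{eq:surplus} and Cauchy--Schwarz,
\[
S\le2\sum_h\sqrt{L_h\E^\pi[w_h]}+2\sqrt{2HLS}+3\chi HL.
\]
Since $2\sqrt{2HLS}\le S/2+4HL$, we obtain $S\le4\sum_h\sqrt{L_h\E^\pi[w_h]}+14\chi HL$. Summing over episodes, with Cauchy--Schwarz and Lemma~\ref{lem:conf}, proves the first claim.

For the second claim, $w_h\le\bbV_h$ gives $\sum_h\E_t[w_h]\le\E_t[U_t]+\nu\gap(\pi_t)$. Apply Cauchy--Schwarz over $h$, then \eqref{eq:sigma} and (F5).\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We perturb the parameter along a least favourable direction \citep{stein}. In part (a) we combine this with the hypercube argument for linear bandits \citep[Chapter~24]{ls}.

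Let $\eta:=1/(4\sqrt T)$. All sets are finite, so values and trajectory laws are smooth in the parameter. Suppose that two parameters are within $O(\eta)$ of a reference point and differ by $x$. By Taylor's formula, the KL divergence between their trajectory laws under $\pi$ is
\begin{equation}\label{eq:kl}
\tfrac12\|x\|^2_{I^\pi}+O(\eta^3),
\end{equation}
where $I^\pi$ is taken at the reference point.

\subsection{Part (a)}

\noindent\textbf{Step 1: The family.}
Let $\theta^0$ and $\phi$ be the parameter and features of $\cM_0$. Put $\gamma_h^0:=\|g_h\|_{I_h^+}$ and $k:=d-d_0\ge d/2$. Let $v_h:=I_h^+g_h/\gamma_h^0$ and $\bar v_h:=v_h/\|v_h\|_2$, and set both to zero if $\gamma_h^0=0$. Then $g_h^\top v_h=\gamma_h^0$ and $\|v_h\|_{I_h}\le1$.

Add an initial stage, numbered $0$, with zero reward and zero features. At this stage the learner chooses $a=(a_1,\dots,a_H)\in(\{\pm1\}^k)^H$ and moves deterministically to the start of a copy of $\cM_0$ labelled by $a$. The states of this copy are triples $(h,s,a)$. Its rewards and reachable sets are those of $\cM_0$, and later actions have no effect. At stage $h$, each feature $\phi$ is replaced by
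\[
\phi':=\frac1{\sqrt2}\Big(\phi,\ (\bar v_h^\top\phi)\frac{a_h}{\sqrt k}\Big)\in\R^d,\qquad\|\phi'\|_2\le1.
\]
The members of $\mathfrak F_T$ are indexed by $\zeta\in(\{\pm1\}^k)^H$. Their parameters are zero at stage $0$ and
\[
\theta_h^\zeta:=\sqrt2\,\big(\theta_h^0,\ \eta\sqrt k\,\|v_h\|_2\,\zeta_h\big)
\]
at stage $h\ge1$. These have norm at most $2B$ for large $T$. Moreover,
\[
\phi'^\top\theta_h^\zeta=\phi^\top\big(\theta_h^0+\eta\langle a_h,\zeta_h\rangle v_h\big).
\]
The copy labelled by $a$ is thus $\cM_0$ with its parameter moved by $O(\eta)$. This is the first property.

\medskip\noindent\textbf{Step 2: The constants of the family.}
A deterministic policy amounts to a choice of $a$. The map $\phi\mapsto\phi'$ is linear and injective. By the characterisation in (F2), the one-policy constant $\gamma_h(a)$ therefore equals the constant $\|g_h\|_{I_h^+}$ of $\cM_0$ at the moved parameter.

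The kernel of $I_h$ is determined by the features and the reachable sets, so it does not depend on the parameter. Hence $I_h^+$ is continuous in the parameter, and $\gamma_h(a)\to\gamma_h^0$ as $T\to\infty$, uniformly in $a$ and $\zeta$. Stage $0$ contributes nothing. By (F2), for large $T$,
\[
\gamma(\varepsilon)\le\sqrt2\sum_h\max_a\gamma_h(a)\le2\gamma^0.
\]

\medskip\noindent\textbf{Step 3: The regret.}
Let $V^0$ be the value of $\cM_0$. Under $\zeta$, the value of $a$ is $V^0+\eta\sum_h\gamma_h^0\langle a_h,\zeta_h\rangle+O(\eta^2)$. Comparing with the choice $a=\zeta$ gives
\[
\gap(a)\ge2\eta\sum_{h=1}^H\gamma_h^0\sum_{i=1}^k\mathbf 1[a_{h,i}\ne\zeta_{h,i}]-O(\eta^2).
\]
Flipping $\zeta_{h,i}$ changes the moved parameter by $\pm2\eta v_h$ at stage $h$ only, whatever $a$ is. By \eqref{eq:kl} and the chain rule, the KL divergence between the two laws of the whole interaction is at most $T(2\eta^2+O(\eta^3))\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$.

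Draw $\zeta$ uniformly. In each episode, each event $\{a_{h,i}\ne\zeta_{h,i}\}$ then has probability at least $1/4$. For large $T$, the average regret is therefore at least
\[
\frac{\eta Tk\gamma^0}2-O(1)\ge\frac{d\gamma^0\sqrt T}{16}-O(1)\ge\frac{d\gamma^0\sqrt T}{20}.
\]
Some member of the family attains at least this average.\qed

\subsection{Part (b)}

Let $\Gamma^2:=\sum_h\gamma_h(\pi,\pi')^2$. We may assume that $\Gamma>0$. Put
\[
v:=(I^\pi+I^{\pi'})^+(g^\pi-g^{\pi'})/\Gamma,\qquad\theta^\pm:=\theta^*\pm\eta v.
\]
Then $v^\top(g^\pi-g^{\pi'})=\Gamma$ and $\|v\|_{I^\pi+I^{\pi'}}=1$. For large $T$, both $\theta^\pm$ lie in $\Theta^H$.

A randomised Markov policy is a mixture of deterministic ones, so we may assume that the learner draws a deterministic policy in each episode. The policy $\pi'$ under $\theta^+$ and the policy $\pi$ under $\theta^-$ each have gap at least $\eta\Gamma-O(\eta^2)$. For large $T$, every other deterministic policy has gap at least a fixed positive constant under both parameters.

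If these other policies are played more than $T^{3/4}$ times in expectation under $\theta^+$, the claim follows. Otherwise \eqref{eq:kl} bounds the KL divergence of the interaction under $\theta^+$ from that under $\theta^-$ by
\[
T\big(2\eta^2+O(\eta^3)\big)+O(\eta^2T^{3/4})\le1/4.
\]
Pinsker's inequality gives $\bbP_+(\pi_t\ne\pi)+\bbP_-(\pi_t=\pi)\ge1/2$ for each $t$. The average of the two expected regrets is thus at least $T(\eta\Gamma-O(\eta^2))/4=\Gamma\sqrt T/16-O(1)$. This exceeds $\Gamma\sqrt T/20$ for large $T$.\qed

\section{Separations from Variance Bounds}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:generic}}

Fix $h<H$ and $(s,a)$, and write $p=p_{h,s,a}$. By (F3), $\max_{s'}p(s')\le\sqrt\chi/N$. Let $f_0:=1$. Let $f_1,\dots,f_m$, with $m\le d$, be an orthonormal basis in $L^2(p)$ of the span of the centred features. Define
\[
Z_j:=\sum_{s'}p(s')f_j(s')\big(\rho_{h+1}(s')-\tfrac12\big).
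\]
We have $\sum_{s'}p(s')^2f_j(s')^2\le\sqrt\chi/N$. Hoeffding's inequality gives $\bbP(|Z_j|>\xi)\le2\exp(-2\xi^2N/\sqrt\chi)$. By a union bound, with probability at least $1-\delta$ we have $|Z_j|\le\xi$ for all $j,h,s,a$. We work on this event.

The bounds on $Z_0$ and backward induction show that every policy satisfies
\[
\big|V_h^\pi(s)-\rho_h(s)-(H-h)/2\big|\le(H-h)\xi.
\]
The projection of $\rho_{h+1}$ on the centred features has norm at most $\sqrt d\,\xi$. The projection of $V^\pi_{h+1}$ therefore has norm at most $c:=(\sqrt d+H)\xi$. Taking $\pi=\pi^*$ gives $w_h\le c^2$.

By the Markov property, $g_h^\pi=\E^\pi[\Cov_{p_{h,s_h,a_h}}(\phi,V^\pi_{h+1})]$. Thus, for every $y$,
\[
|y^\top g_h^\pi|\le c\,\E^\pi\|y\|_{\Sigma_{h,s_h,a_h}}\le c\|y\|_{I_h^\pi}.
\]
By (F2), $\gamma_h(\pi,\pi')\le\sqrt2\,c$. At stage $H$ both $w_H$ and $\gamma_H$ vanish. This proves the first two bounds.

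Finally, $\Var_p[\rho_{h+1}]=1/4-Z_0^2$. The triangle inequality for standard deviations gives
\[
\sqrt{\bbV_h(s,a)}\ge\sqrt{1/4-\xi^2}-H\xi\ge1/3,
\]
which is the third bound.\qed

\subsection{Optimism at Each State--Action Pair}

Take $d=1$, $H=3$, $B=1$ and $\theta^*=0$. There are two actions at the initial state. The safe action leads to the deterministic return $1/2+1/(8\sqrt T)$. The risky action leads to one of two states $x,y$ with equal probability, using zero features. From each of these, the next state is $+$ or $-$, with features $\phi(\pm|x)=\pm1$ and $\phi(\pm|y)=\mp1$. The only reward on this branch is $1$ at the state $+$.

The risky action has value
\[
\frac12\cdot\frac{1+\tanh\theta_2}2+\frac12\cdot\frac{1-\tanh\theta_2}2=\frac12
\]
for every parameter. All value gradients vanish, so $\gamma(\cdot)\equiv0$. Algorithm~\ref{algo:duel} always plays the safe action.

The confidence interval of \citet[Lemma~2]{boudart} has radius at least $24$ for a weight that is at most $144+T$ here. Its half-length is thus at least $24/\sqrt{144+T}\ge T^{-1/2}$. Their planning rule, Equation~(5) of that paper, maximises over this interval separately at $x$ and at $y$. Whenever the interval contains $\theta_2^*=0$, the rule assigns to the risky action a value of at least
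\[
\frac12+\frac14\tanh(T^{-1/2})>\frac12+\frac1{8\sqrt T}.
\]
On the event that its confidence sets are valid, their algorithm therefore plays the risky action in every episode after its $\tau$ exploration episodes. Its regret is then at least $(T-\tau)/(8\sqrt T)$, where $\tau$ is polylogarithmic in $T$.

\section{Auxiliary Result}\label{app:aux}

The following multiplicative Chernoff bound is standard.

\begin{lmm}\label{lem:aux}
Let $y_t\in[0,c]$ be determined by the first $t$ episodes. With probability at least $1-\delta$,
\[
\sum_{t=1}^T\E_t[y_t]\le2\sum_{t=1}^Ty_t+2c\log(1/\delta).
\]
\end{lmm}

\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E_t[e^{-y_t/c}]\le\exp(-\E_t[y_t]/(2c))$. Hence $\exp\big(\sum_t(\E_t[y_t]/2-y_t)/c\big)$ has mean at most one. Markov's inequality gives the claim.
\end{proof}

\end{document}
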